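# The worst-case size of a MILP sensitivity region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many inequalities are needed to describe the simultaneous changes to the objective coefficients of $k$ integer variables under which a solution of a mixed-integer linear program stays optimal. We assume that the feasible set is bounded, that the $i$th variable deviates from its optimal value by at most $U_i$, and that the loss in objective value at each vertex of the mixed-integer hull is an integer not exceeding $C$. The numbers of variables and constraints are unrestricted. For every $k\ge2$ and all $U_1,\dots,U_k,C$, we determine the worst-case number of faces of the region in each dimension below $k$, up to a factor depending only on $k$. It is the smaller of $(CU_1\cdots U_k)^{(k-1)/(k+1)}$ and the worst-case number of extreme nondominated points, whose order we also determine.

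## 1 Introduction

The outcome of a sensitivity analysis is a list of inequalities on the parameters. For one objective function coefficient of a *mixed-integer linear program (MILP)* the list is short: Andersen, Boomsma, and Nielsen [2023] show that it is obtained from two extreme nondominated points next to the optimal one. For $k$ coefficients they use the extreme nondominated points of up to $2^k$ problems with $k+1$ objectives, and the list may be longer. Their lot sizing example with two coefficients reports nine inequalities.

This paper determines what replaces the number two when several coefficients vary. We consider the problem
$$\max\{\nu(x,y)=cx+hy \mid (x,y)\in\mathcal X\},\qquad \mathcal X=\{(x,y)\in\mathbb Z^n_+\times\mathbb R^p_+\mid Ax+Gy\le b\},$$
where $\mathcal X$ is nonempty and bounded. Let $(x^*,y^*)$ be an optimal solution with value $\nu^*$, let $K=\{1,\dots,k\}$, and write $x_K=(x_1,\dots,x_k)$. The *sensitivity region* is
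$$\Omega=\{\Delta\in\mathbb R^k\mid \Delta(x_K-x_K^*)\le \nu^*-\nu(x,y),\ (x,y)\in\mathcal X\}.$$

For positive integers $U_1,\dots,U_k,C$, called the *ranges*, we say that the instance has *type* $(U_1,\dots,U_k;C)$ if every vertex $(x,y)$ of $\operatorname{conv}\mathcal X$ satisfies
$$|x_i-x_i^*|\le U_i\quad(i\in K),\qquad \nu^*-\nu(x,y)\in\{0,1,\dots,C\}.$$
The integrality requirement holds, for instance, in pure integer programs with integral $c$. Let $V_r$ be the product of the $r$ largest of the $k+1$ ranges, let $V=V_{k+1}=CU_1\cdots U_k$, and define
$$E=\min_{1\le r\le k+1}\frac{V}{V_r^{2/(r+1)}},\qquad N=\min\bigl\{E,\ V^{(k-1)/(k+1)}\bigr\}.\tag{1}$$

The paper shows that, for fixed $k\ge2$ and every type, the maximum number of facets of $\Omega$ is $\Theta(N)$. The same holds for the faces of each lower dimension. The maximum number of extreme nondominated points is $\Theta(E)$. These maxima are taken over instances with any number of variables and constraints, and the hidden constants depend only on $k$. For example, if $k=2$ and all three ranges equal $U$, there can be $\Theta(U^{3/2})$ extreme nondominated points, but $O(U)$ of them always suffice to describe $\Omega$.

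The term $V^{(k-1)/(k+1)}$ comes from a bound on the number of faces at one vertex of a lattice polytope. This bound contains the theorem of Andrews [1963] as a special case. For $k=1$ the term is constant, in agreement with the two points above. The matching instances come from a single random construction that works for all proportions between the ranges.

Section 2 reviews related work, and Section 3 translates the question into the language of lattice polytopes. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats special cases and consequences, and Section 7 concludes.

## 2 Literature review

Work on MILP sensitivity analysis has mainly addressed computation. Geoffrion and Nauss [1977] give foundations, and Kılınç-Karzan et al. [2009] approximate the region for binary variables. Deza, Badilla, and Dey [2026] derive bounds for perturbed instances from a branch-and-bound tree. The description of the whole region by extreme nondominated points is due to Andersen et al. [2023]. We are not aware of an earlier determination of its size for general integer variables.

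A second strand counts all regions of a parametric problem. Carstensen [1983] shows that their number can be exponential for one parameter, and bounds it in terms of the coefficients for binary problems. Michini and Wang [2026] treat several parameters over lattice polytopes in $[0,U]^n$. For changes to $k$ coefficients their bound is $(U+1)^k$. When the number of variables is fixed, the vertex bound of Cook et al. [1992] for integer hulls applies.

A third strand concerns lattice polytopes. Andrews [1963] proves that a $d$-dimensional lattice polytope of volume $v$ has $O(v^{(d-1)/(d+1)})$ vertices. Other proofs and the extension to all faces are found in Konyagin and Sevast'yanov [1984] and Bárány and Larman [1998], and Dillon [2026] gives an exposition. Pachter and Sturmfels [2004] apply the theorem to parametric problems. In our setting it gives the bound $O(V^{k/(k+2)})$. Applied to slices, it readily gives $O(E)$ extreme nondominated points. These estimates do not distinguish one region from the whole decomposition.

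Our proof in Section 4 follows Andrews in using induction over facets and the fact that many facets force long normal vectors. We add a self-improving step between a cone and its dual. Huang [2020] uses a bootstrap based on projective duality, by analytic means, to count rational points near hypersurfaces, and we borrow that idea. Section 5 combines the familiar lifting to a paraboloid with random rounding, the deletion method, and the sampling argument of Clarkson and Shor [1989].

## 3 Sensitivity regions and lattice polytopes

The constants in $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ depend only on the dimension, and faces are always nonempty. For an instance of a given type, let $\mathcal Z\subset\mathbb Z^{k+1}$ consist of the origin and the points
$$(u,g)=\bigl(x_K-x_K^*,\ \nu^*-\nu(x,y)\bigr),\qquad (x,y)\text{ a vertex of }\operatorname{conv}\mathcal X.$$
Then
$$\Omega=\{\Delta\in\mathbb R^k\mid \Delta u\le g,\ (u,g)\in\mathcal Z\}.\tag{2}$$

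**Definition 1.** A point of $\mathcal Z$ is *extreme nondominated* if it is the unique maximizer of $\Delta u-g$ over $\mathcal Z$ for some $\Delta\in\mathbb R^k$.

If $c_i\ne0$ for all $i\in K$, these are exactly the points that are extreme nondominated in at least one of the $2^k$ problems of Andersen et al. [2023]. Indeed, those problems have the objectives $\pm c_ix_i$ for $i\in K$ and $\nu-c_Kx_K$. Their weighted sums with positive weights are the positive multiples of the functions $\nu+\Delta x_K$ with all $c_i+\Delta_i\neq0$.

**Example 1.** Let $\mathcal Z=\{(0,0,0),(1,0,2),(0,1,2),(1,1,3),(2,0,5)\}$. The choices $\Delta=(0,0)$, $(5/2,0)$, $(0,3)$, $(2,2)$ and $(4,0)$ show that all five points are extreme nondominated. The region is given by $\Delta_1\le2$, $\Delta_2\le2$ and $\Delta_1+\Delta_2\le3$, so the last point is not needed. □

Example 1 suggests looking only at the part of $\operatorname{conv}\mathcal Z$ that meets the origin.

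**Lemma 1.**

*(a) The number of faces of the polyhedron (2) is at most the number of faces of $\operatorname{conv}\mathcal Z$ containing the origin.*

*(b) Every finite set $\mathcal Z\subset\mathbb Z^k\times\mathbb Z_+$ containing the origin arises from a pure integer program, with any prescribed integral $c_K$. If the $i$th coordinates of $\mathcal Z$ lie in an interval of length $U_i$, then $0\le x_i\le U_i$ in this program.*

*Proof.* (a) Given a face of $\Omega$, choose $\Delta$ in its relative interior. The equation $\Delta u=g$ defines a face of $\operatorname{conv}\mathcal Z$ containing the origin. This face determines which inequalities in (2) are tight at $\Delta$, and hence determines the given face of $\Omega$.

(b) Put $x_i^*=-\min\{u_i\mid(u,g)\in\mathcal Z\}$. Introduce a binary variable $\lambda_{u,g}$ for each point of $\mathcal Z$, and require $\sum\lambda_{u,g}=1$ and $x_K=x_K^*+\sum\lambda_{u,g}u$. The objective $c_Kx_K-\sum(g+c_Ku)\lambda_{u,g}$ has value $c_Kx_K^*-g$ when $(u,g)$ is selected. Every feasible solution is a vertex of the convex hull. □

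A *lattice polytope* is a polytope with integral vertices. If it has dimension $d$, its *normalized volume* $\operatorname{Vol}$ is $d!$ times its volume relative to the lattice in its affine hull. This is a positive integer.

## 4 Upper bounds

Subsection 4.1 proves the bound $V^{(k-1)/(k+1)}$, and Subsection 4.2 proves the bound $E$.

### 4.1 The faces at a vertex

Let $P\subset\mathbb R^d$ be a $d$-dimensional lattice polytope with a vertex at the origin. For a facet $F$ containing the origin, let $a_F\in\mathbb Z^d$ be its primitive inner normal. The *width* of $F$ is the positive integer $\omega_F=\max\{a_Fz\mid z\in P\}$.

**Lemma 2.** *The facets containing the origin satisfy $\sum_F\omega_F\operatorname{Vol}(F)\le(d+1)\operatorname{Vol}(P)$.*

*Proof.* The centroid $\bar z$ of $P$ satisfies $a_F\bar z\ge\omega_F/(d+1)$, by the standard centroid inequality for convex bodies. The pyramids $\operatorname{conv}(F\cup\{\bar z\})$ have disjoint interiors and normalized volumes $(a_F\bar z)\operatorname{Vol}(F)$. □

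Thus, if there are many facets, most are narrow. The next lemma turns narrow facets into two polytopes that cannot both be large.

**Lemma 3.** *Suppose that $t\ge2$ facets contain the origin and have width at most $T$. Then, for some $2\le j\le d$, there are $j$-dimensional lattice polytopes $P',Q\subset\mathbb R^j$ with a vertex at the origin such that $P'$ has at least $t$ facets there, $Q$ has $t$ edges there, and*
$$\operatorname{Vol}(P')\operatorname{Vol}(Q)=O(T^j).$$

*Proof.* Let $W$ be the span of the $t$ normals and $j=\dim W$. No two normals are parallel, so $j\ge2$. Choose a basis $w_1,\dots,w_j$ of the lattice $W\cap\mathbb Z^d$ and put $\pi(z)=(w_1z,\dots,w_jz)$. Then $a_Fz=\bar a_F\pi(z)$ for vectors $\bar a_F\in\mathbb Z^j$ that span $\mathbb R^j$.

Let $P'=\pi(P)$. Each of the $t$ facets spans a hyperplane containing $\ker\pi$, so the sets $\pi(F)$ are distinct facets of $P'$ through the origin. Their normals span $\mathbb R^j$, and hence the origin is a vertex of $P'$.

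Let $Q$ be the convex hull of the origin and the vectors $\bar a_F$. These vectors generate distinct extreme rays of the pointed cone $\{a\mid az\ge0,\ z\in P'\}$. They are therefore also extreme in the subcone that they generate. Hence the origin is a vertex of $Q$ with $t$ edges.

Choose $j$ vertices of $P'$ with the largest absolute determinant, and let them be the columns of $X$. By Cramer's rule $P'\subseteq X[-1,1]^j$, so $\operatorname{Vol}(P')=O(|\det X|)$. Choose $Y$ in the same way for $Q$. All entries of $Y^{\mathsf T}X$ lie in $[0,T]$, so $|\det X||\det Y|\le j!\,T^j$. □

**Theorem 1.** *For $d\ge2$, a vertex of a $d$-dimensional lattice polytope $P$ lies in $O(\operatorname{Vol}(P)^{(d-2)/d})$ faces.*

*Proof.* Translate the vertex to the origin and denote the number of faces containing it by $f(P)$. For $d=2$ we have $f(P)=4$. Let $d\ge3$ and assume the theorem in dimensions $2,\dots,d-1$.

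Fix an integer $M\ge1$, and let $\Gamma$ be the least number such that
$$\min\{f(P),M\}\le\Gamma\operatorname{Vol}(P)^{(d-2)/d}\tag{3}$$
for all $d$-dimensional lattice polytopes with a vertex at the origin. Then $1\le\Gamma\le M$. We show that $\Gamma=O(\Gamma^{2/d})$, with a constant independent of $M$. This gives $\Gamma=O(1)$, and the theorem follows by letting $M$ grow.

First, suppose that $t\le M$ facets at the origin have width at most $T$. We claim that
$$t^2=O(\Gamma^2T^{d-2}).\tag{4}$$
Widths are at least one, so we may assume $t\ge2$ and $T\ge1$. Take $P'$ and $Q$ from Lemma 3. Apply (3) to both if $j=d$, and the induction hypothesis if $j<d$. Multiplying the two bounds gives
$$t^2=O\bigl(\Gamma^2(\operatorname{Vol}(P')\operatorname{Vol}(Q))^{(j-2)/j}\bigr)=O(\Gamma^2T^{j-2}),$$
which implies (4).

Next, put $v=\operatorname{Vol}(P)$. For $w=1,2,4,\dots$, let $t_w$ be the number of facets at the origin with $w\le\operatorname{Vol}(F)<2w$. If $t_w>0$, select $t=\min\{t_w,M\}$ of them. By Lemma 2, at least $t/2$ of these have width at most $2(d+1)v/(wt)$. Now (4) gives $t^2=O(\Gamma^2(v/(wt))^{d-2})$, that is,
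$$\min\{t_w,M\}=O\bigl(\Gamma^{2/d}(v/w)^{(d-2)/d}\bigr).\tag{5}$$

If some $t_w\ge M$, then (5) gives $M=O(\Gamma^{2/d}v^{(d-2)/d})$. Otherwise (5) bounds every $t_w$. Each proper face at the origin lies in a facet at the origin, so the induction hypothesis gives
$$f(P)\le1+\sum_w t_w\,O\bigl(w^{\frac{d-3}{d-1}}\bigr)=O\Bigl(\Gamma^{2/d}v^{\frac{d-2}{d}}\sum_w w^{-\frac{2}{d(d-1)}}\Bigr)=O\bigl(\Gamma^{2/d}v^{\frac{d-2}{d}}\bigr).$$
In both cases (3) holds with $O(\Gamma^{2/d})$ in place of $\Gamma$. The minimality of $\Gamma$ completes the proof. □

**Corollary 1.** *Let $d\ge2$, let $B_1,\dots,B_d$ be positive integers, and let $P\subseteq\prod_i[-B_i,B_i]$ be a lattice polytope containing the origin. Then $O((B_1\cdots B_d)^{(d-2)/d})$ faces of $P$ contain the origin.*

*Proof.* While $P$ is not full-dimensional, adjoin a unit vector outside its span. The old polytope is a face of the new one, so no face is lost. All faces containing the origin contain the smallest such face, and hence a common vertex. Apply Theorem 1 at this vertex. □

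### 4.2 Ranges of different sizes

When some ranges are much smaller than others, it pays to fix the corresponding coordinates. A face may extend across many slices, so we represent it by a point with a small denominator.

**Lemma 4.** *Let $d=k+1$ and let $B_1\le\dots\le B_d$ be the ranges in increasing order. A lattice polytope $P\subseteq\prod_i[-B_i,B_i]$ has $O(E)$ faces.*

*Proof.* For each face $F$, let $z_F$ be the barycenter of a maximal affinely independent set of its vertices. This point is in the relative interior of $F$, and $(d+1)!\,z_F$ is integral.

Fix $1\le r\le d$ and group the faces by the first $d-r$ coordinates of $z_F$. There are $O(V/V_r)$ groups. For one group, let $Q$ be the convex hull of its points $z_F$. Each $F\cap Q$ is a face of $Q$. If $F\cap Q=F'\cap Q$, then $z_F\in F'$ and $z_{F'}\in F$, so $F=F'$. Hence the size of the group is at most the number of faces of $Q$.

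Delete the constant coordinates and scale by $(d+1)!$ to obtain a lattice polytope $Q'\subset\mathbb R^r$. Each face of $Q'$ gives a different face at the apex of the pyramid $\operatorname{conv}(\{0\}\cup(\{1\}\times Q'))$. By Corollary 1 in dimension $r+1$, there are $O(V_r^{(r-1)/(r+1)})$ such faces. Thus $P$ has $O(V/V_r^{2/(r+1)})$ faces, for every $r$. □

Lemma 1(a), Corollary 1 and Lemma 4, applied to $\operatorname{conv}\mathcal Z$, give the following.

**Theorem 2.** *An instance of type $(U_1,\dots,U_k;C)$ has $O(E)$ extreme nondominated points, and its sensitivity region has $O(N)$ faces.*

## 5 Lower bounds

Throughout this section $k\ge2$. We first construct many irredundant inequalities, and then select a subsystem with many faces of every dimension.

### 5.1 Many facets

Let $1\le L_1\le\dots\le L_k\le H$ be integers. In Lemmas 5 and 6, the quantities $V$, $V_r$ and $N$ refer to the ranges $L_1,\dots,L_k,H$. Put $s=(V/N)^{1/2}$ and $\eta=H/s^2$. By (1),
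$$V\le s^{k+1},\qquad V_r\le s^{r+1}\quad(1\le r\le k+1).\tag{6}$$
The case $r=1$ shows that $\eta\le1$. Define
$$\mathcal S=\{u\in\mathbb Z^k\mid L_1/2<u_1\le L_1,\ \ 1\le u_i\le L_i\ (i\ge2),\ \ \gcd(u_1,u_2)=1\},$$
and, for $u\in\mathcal S$,
$$\xi(u)=\Bigl(\frac{L_1u_i}{L_iu_1}\Bigr)_{i=2}^k\in[0,2]^{k-1}.$$
Call two distinct points $u,u'\in\mathcal S$ *close* if $\|\xi(u)-\xi(u')\|\le2/s$ in the Euclidean norm.

**Lemma 5.** *We have $|\mathcal S|=\Theta(V/H)$, and there are $O(|\mathcal S|/\eta)$ close pairs.*

*Proof.* See Appendix A. □

We now lift $\mathcal S$ to a randomly tilted convex cone, round upwards, and retain points whose rounding error is small.

**Lemma 6.** *There are a set $\mathcal S_0\subseteq\mathcal S$ with $|\mathcal S_0|\gtrsim N$ and, for each $u\in\mathcal S_0$, an integer $1\le z(u)\le4k^2H$ and a vector $\ell^u\in\mathbb R^k$ with $|\ell^u_i|\le4kH/L_i$, such that*
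$$\ell^uu=z(u),\qquad \ell^uu'<z(u')\quad(u'\in\mathcal S_0\setminus\{u\}).\tag{7}$$

*Proof.* Put $q(u)=H(u_1/L_1)\|\xi(u)\|^2>0$. Choose $\alpha$ uniformly from $[0,1)^k$ and set
$$z(u)=\lceil q(u)+\alpha u\rceil,\qquad e(u)=z(u)-q(u)-\alpha u.$$
Distinct points of $\mathcal S$ are positive and primitive, hence linearly independent. For such points, $(\alpha u,\alpha u')$ is uniformly distributed modulo $\mathbb Z^2$. The errors $e(u)$ are therefore uniform on $[0,1)$ and pairwise independent.

By Lemma 5 there are at most $\kappa|\mathcal S|/\eta$ close pairs, for a constant $\kappa\ge1$. Select the points with $e(u)\le\eta/(2\kappa)$, and delete one point from each selected close pair. The expected number of remaining points is at least
$$\frac{\eta|\mathcal S|}{2\kappa}-\frac{\eta^2}{4\kappa^2}\cdot\frac{\kappa|\mathcal S|}{\eta}=\frac{\eta|\mathcal S|}{4\kappa}\gtrsim\frac V{s^2}=N.$$
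Fix an outcome with at least this many points, and call the remaining set $\mathcal S_0$.

For $u\in\mathcal S_0$ define
$$\ell^uu'=H\frac{u_1'}{L_1}\bigl(2\xi(u)\cdot\xi(u')-\|\xi(u)\|^2\bigr)+\alpha u'+e(u)\frac{u_1'}{u_1}.$$
This is linear in $u'$, because $(u_1'/L_1)\xi_i(u')=u_i'/L_i$. Clearly $\ell^uu=z(u)$. Any other $u'\in\mathcal S_0$ is not close to $u$, so
$$z(u')-\ell^uu'=H\frac{u_1'}{L_1}\|\xi(u')-\xi(u)\|^2+e(u')-e(u)\frac{u_1'}{u_1}>\frac H2\cdot\frac4{s^2}-2\eta=0.$$
Finally, $|\ell_1^u|\le4(k-1)H/L_1+2$ and $|\ell_i^u|\le4H/L_i+1$ for $i\ge2$. These give the stated coefficient bounds, and then $z(u)=\ell^uu\le4k^2H$. □

In Lemma 6 the lifted coordinate has the largest range. The next result allows the objective to occupy any position in the ordering.

**Proposition 1.** *Suppose that the largest of the ranges $U_1,\dots,U_k,C$ is at least $10k^2$. There is a set $\mathcal Z_0\subset\mathbb Z^k\times\{1,\dots,C\}$ with $|\mathcal Z_0|\gtrsim N$ such that:*

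1. *for each $i\in K$, the $i$th coordinates of $\mathcal Z_0\cup\{0\}$ lie in an interval of length $U_i$;*
2. *each $(u,g)\in\mathcal Z_0$ has a witness $\Delta\in(-C,C)^k$ with $\Delta u=g$ and $\Delta u'<g'$ for all other $(u',g')\in\mathcal Z_0$.*

*Proof.* Order the ranges as $B_1\le\dots\le B_{k+1}$ and number the coordinates accordingly. Apply Lemma 6 with $H=\lfloor B_{k+1}/(10k^2)\rfloor$ and $L_i=\min\{B_i,H\}$. Each range changes by a bounded factor, and hence so does $N$.

If the objective is coordinate $k+1$, take the points $(u,z(u))$ for $u\in\mathcal S_0$, with witnesses $\ell^u$. Here $z(u)\le4k^2H\le C$ and $|\ell_i^u|\le4kH<C$.

Otherwise the objective is a coordinate $j\le k$, and $L_j\le C$. Let $\mu=\lceil5k^2H/L_j\rceil$ and extend each $u\in\mathcal S_0$ by the coordinate
$$u_{k+1}=\mu u_j-z(u)\in[-4k^2H,\,6k^2H].$$
This interval contains zero and has length at most $B_{k+1}$. We use $u_j$ as the loss $g$ and the other $k$ coordinates as the variables. The relation $\ell^uu'\le z(u')$ becomes
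$$\sum_{i\le k,\ i\ne j}\ell_i^uu_i'+u_{k+1}'\le(\mu-\ell_j^u)\,u_j',$$
and by (7) equality holds exactly when $u'=u$. Moreover,
$$\mu-\ell_j^u\ge(5k^2-4k)H/L_j>4kH/L_j.$$
Every coefficient on the left has absolute value at most $4kH$. Dividing by $\mu-\ell_j^u$ therefore gives a witness whose entries have absolute value less than $L_j\le C$. □

By Lemma 1(b), the set $\mathcal Z_0\cup\{0\}$ gives an instance with $0\le x_i\le U_i$ whose region has $|\mathcal Z_0|$ facets. In particular, the lower bound on facets holds when the variables with $U_i=1$ are required to be binary.

### 5.2 Many faces of every dimension

For $R\subseteq\mathcal Z_0$, let
$$\Omega_R=\{\Delta\in[-C,C]^k\mid\Delta u\le g,\ (u,g)\in R\}.$$
This is a $k$-dimensional polytope, and the witnesses show that each member of $R$ defines a different facet. The cube is described by the points $(\pm e_i,C)$, where $e_i$ is the $i$th unit vector. By Lemma 1(b), $\Omega_R$ is thus the sensitivity region of an instance of type $(U_1,\dots,U_k;C)$ with a unique optimal solution.

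A polytope with many facets may have comparatively few vertices. Sampling removes this difficulty.

**Lemma 7.** *For some $R\subseteq\mathcal Z_0$, the polytope $\Omega_R$ has $\gtrsim|\mathcal Z_0|$ facets and $\gtrsim|\mathcal Z_0|$ vertices.*

*Proof.* Put $t=|\mathcal Z_0|$. We may assume that $t$ exceeds a constant depending on $k$, since otherwise $R=\emptyset$ suffices.

Consider all points $v\in[-C,C]^k$ determined by $k$ independent equations among those of the cube and of $\mathcal Z_0$. Let $\tau(v)$ be the number of inequalities of $\mathcal Z_0$ violated by $v$. If each member of $\mathcal Z_0$ is placed in $R$ independently with probability $\theta$, then
$$\theta^k(1-\theta)^{\tau(v)}\le\Pr[v\text{ is a vertex of }\Omega_R]\le(1-\theta)^{\tau(v)}.$$
An omitted inequality is violated by points of $\Omega_R$ near its witness, and hence by a vertex. Taking expectations with $\theta=1/2$ gives
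$$\frac t2\le\sum_v\tau(v)2^{-\tau(v)}\le\sum_v\Bigl(\frac34\Bigr)^{\tau(v)}.$$
For $\theta=1/4$, the expected number of vertices is therefore at least $4^{-k}t/2$.

By the Chernoff bound, $|R|<t/8$ has probability at most $e^{-t/32}$. There are never more than $(t+2k)^k$ vertices, so for large $t$ this event contributes at most $4^{-k}t/4$ to the expectation. Hence some $R$ has $|R|\ge t/8$ and at least $4^{-k}t/4$ vertices. □

For the intermediate dimensions we use the theorem of Hinman [2023]: if a $k$-dimensional convex polytope has $f_j$ faces of dimension $j$, then $f_j\ge\min\{f_0,f_{k-1}\}$ for $0\le j\le k-1$.

**Theorem 3.** *Fix $k\ge2$, and let $U_1,\dots,U_k,C$ be any positive integers. Among the instances of type $(U_1,\dots,U_k;C)$, with any number of variables and constraints,*

*(a) the maximum number of $j$-dimensional faces of $\Omega$ is $\Theta(N)$, for each $0\le j\le k-1$;*

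*(b) the maximum number of extreme nondominated points is $\Theta(E)$.*

*The orders in (a) are attained simultaneously by a pure integer program with a unique optimal solution.*

*Proof.* Theorem 2 gives the upper bounds. If all ranges are below $10k^2$, then $N$ and $E$ are bounded and the instance with $\Omega=[-C,C]^k$ suffices. Assume otherwise. Part (a) follows from Proposition 1, Lemma 7 and Hinman's theorem.

For (b), first suppose that the largest range is at least $10(k+1)^2$, as $E$ is bounded if it is not. Apply Proposition 1 to $k+1$ variables with ranges $U_1,\dots,U_k,C$ and objective range $1$. For these ranges the value of $N$ in (1) equals our present $E$. Indeed, the products $V_1,\dots,V_{k+1}$ are unchanged, and the two additional terms $V^{(k+1)/(k+3)}$ and $V^{k/(k+2)}$ are at least the term with $r=k+1$.

All losses equal one. We thus obtain $\gtrsim E$ points in $\mathbb Z^{k+1}$, in a box with sides $U_1,\dots,U_k,C$, each of which uniquely maximizes a linear function over the set. Perturb these functions so that their last coefficients are nonzero. After reflecting the last coordinate if necessary, at least half of these coefficients are negative, and they can be scaled to $-1$. Translate a point with least last coordinate to the origin and apply Lemma 1(b). At least half of the points are then extreme nondominated. □

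## 6 Special cases and consequences

### 6.1 Equal ranges and binary variables

**Corollary 2.** *For fixed $k\ge2$ and type $(U,\dots,U;C)$, the maximum number of facets of $\Omega$ is*
$$\Theta\bigl(\min\{U^k,\ (CU^k)^{(k-1)/(k+1)}\}\bigr).$$

*Proof.* We have $N=V/s^2$, where $s$ is the largest of $V^{1/(k+1)}$ and the numbers $V_r^{1/(r+1)}$. If $C\le U$, the largest is $V^{1/(k+1)}$, and $N\le U^{k-1}$. If $C\ge U$, each $V_r^{1/(r+1)}=(CU^{r-1})^{1/(r+1)}$ is a weighted geometric mean of $C^{1/2}$ and $U\le V^{1/(k+1)}$. Hence $s=\max\{C^{1/2},V^{1/(k+1)}\}$. □

If one range equals one, then $V_k=V$ and $N=E$. So once a binary variable is included in $K$, the two worst cases in Theorem 3 have the same order. Table 1 illustrates the possibilities. Its last row shows that intermediate values of $r$ in (1) are needed.

*Table 1: Orders of growth as $U\to\infty$.*

| Type | $U_1\cdots U_k$ | $V^{(k-1)/(k+1)}$ | Extreme nondominated points | Facets of $\Omega$ |
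|---|---|---|---|---|
| $(U,U;U)$ | $U^2$ | $U$ | $U^{3/2}$ | $U$ |
| $(U,U;U^2)$ | $U^2$ | $U^{4/3}$ | $U^2$ | $U^{4/3}$ |
| $(U,U;U^4)$ | $U^2$ | $U^2$ | $U^2$ | $U^2$ |
| $(1,U;U)$ | $U$ | $U^{2/3}$ | $U^{2/3}$ | $U^{2/3}$ |
| $(U,U,U;U)$ | $U^3$ | $U^2$ | $U^{12/5}$ | $U^2$ |
| $(1,1,U;U)$ | $U$ | $U$ | $U^{2/3}$ | $U^{2/3}$ |

If only changes of limited size are of interest, the objective range disappears from the bound.

**Corollary 3.** *For type $(U,\dots,U;C)$ and $\rho\ge1/U$, at most $O(\rho^{(k-1)/(k+1)}U^{k-1})$ faces of $\Omega$ meet $(-\rho,\rho)^k$, whatever the value of $C$.*

*Proof.* Each such face has a relative interior point in the cube. No inequality with $g>k\rho U$ is tight there. Deleting these inequalities therefore leaves distinct faces distinct. Apply Lemma 1(a) and Corollary 1 with objective range $\lfloor k\rho U\rfloor$. □

### 6.2 Continuous variables

Each point in (2) may be scaled by its own positive factor without changing $\Omega$. This permits fractional losses and changes to coefficients of continuous variables.

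**Corollary 4.** *Let $A,G,b,c,h$ be integral, let $\delta\ge1$ be an integer bounding the absolute subdeterminants of $G$, and let $(x^*,y^*)$ be a vertex of $\operatorname{conv}\mathcal X$. Vary the coefficients of any $k$ variables, integer or continuous. If their deviations on $\mathcal X$ are at most $U_1,\dots,U_k$ and the loss is at most $C$, then $\Omega$ has $O(\delta^{2(k-1)}V^{(k-1)/(k+1)})$ faces.*

*Proof.* At a vertex $(x,y)$ of $\operatorname{conv}\mathcal X$, the point $y$ is a vertex of $\{y\ge0\mid Gy\le b-Ax\}$. By Cramer's rule its entries have a common denominator at most $\delta$. Each point $(u,g)$ thus becomes integral after multiplication by a positive integer at most $\delta^2$. Apply Lemma 1(a) and Corollary 1 to the scaled points. □

### 6.3 Rational points in convex position

**Corollary 5.** *Let $k\ge2$. Suppose that each point of a finite set in $[-1,1]^k$ is a vertex of the convex hull of the set and has the form $u/g$, with $u\in\mathbb Z^k$ and $g\in\{1,\dots,D\}$. Then the set has $O(D^{k-1})$ points.*

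*Proof.* The vectors $(u,g)$ give distinct edges at the origin of a lattice polytope in $[-D,D]^{k+1}$. Apply Corollary 1. □

This applies to the rational points on the boundary of any strictly convex body in the cube, and the unit sphere shows that the order is sharp. For sufficiently smooth compact hypersurfaces with nonvanishing Gaussian curvature, Huang [2020] obtains $D^2\exp(O(\sqrt{\log D}))$ for $k=3$ and $D^{k-1}(\log D)^{O(1)}$ for $k\ge4$. In the strictly convex case, Corollary 5 removes the extra factors, the smoothness assumption and the dependence on the hypersurface. Huang's theorem also covers nonconvex hypersurfaces and nearby points, which ours does not.

## 7 Conclusions

For a fixed number $k\ge2$ of integer variables and integral losses, we have determined the worst-case order of each face number of the sensitivity region, for all ranges. Only two restrictions matter: the total number of extreme nondominated points, and the quantity $V^{(k-1)/(k+1)}$. When the second is smaller, the worst case for one region can be polynomially below the worst case for the multi-objective problems. This supports methods that search only around the optimal point.

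Our instances use many auxiliary binary variables, so particular problem classes may have smaller regions. We have not estimated the dependence of the constants on $k$, and we do not claim that the power of $\delta$ in Corollary 4 is best possible.

## Appendix A: Proof of Lemma 5

*Proof.* Let $\varphi$ denote Euler's function. For each $u_1$ there are at least $\lfloor L_2/u_1\rfloor\varphi(u_1)\ge L_2\varphi(u_1)/(2u_1)$ choices of $u_2$. The sum of $\varphi(t)/t$ over $L_1/2<t\le L_1$ is positive and asymptotic to $3L_1/\pi^2$. Hence $|\mathcal S|=\Theta(L_1\cdots L_k)=\Theta(V/H)$.

For a close pair put $r_i=u_iu_1'-u_i'u_1$, $2\le i\le k$. Closeness implies $|r_i|\le2L_1L_i/s$. We distinguish two cases.

*The case $r_2=0$.* Coprimality gives $(u_1,u_2)=(u_1',u_2')$, and closeness then gives $|u_i-u_i'|\le2L_i/s$ for $i\ge3$. For each $u$ there are at most
$$\prod_{i=3}^k(1+4L_i/s)$$
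choices of $u'$. Expand the product. Up to a constant, the term indexed by $I\subseteq\{3,\dots,k\}$ is
$$s^{-|I|}\prod_{i\in I}L_i\le\frac{V_{|I|+1}}{Hs^{|I|}}\le\frac{s^2}H=\frac1\eta,$$
by (6). This case contributes $O(|\mathcal S|/\eta)$ pairs.

*The case $r_2\ne0$.* Fix $u_1,u_1'$ and let $\gamma=\gcd(u_1,u_1')$. Since $\gamma$ divides $r_2$, we have $\gamma\le2L_1L_2/s\le2L_1L_i/s$ for all $i\ge2$. Each $r_i$ is a multiple of $\gamma$, so the number of its possible values is at most
$$1+\frac{4L_1L_i}{s\gamma}\le\frac{6L_1L_i}{s\gamma}.$$
Given $r_i$, the number $u_i$ is determined modulo $u_1/\gamma$, and it determines $u_i'$. This leaves at most $1+L_i\gamma/u_1\le3L_i\gamma/L_1$ choices. There are thus at most $18L_i^2/s$ choices of $(u_i,u_i')$. Summing over $u_1,u_1'$, this case contributes at most
$$L_1^2\prod_{i=2}^k\frac{18L_i^2}{s}=O\Bigl(|\mathcal S|\,\frac{V}{Hs^{k-1}}\Bigr)=O(|\mathcal S|/\eta)$$
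pairs, where the last step uses $V\le s^{k+1}$. □
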